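# Path Length Bounds for Gradient Descent and Flow: Dimension Versus Conditioning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the path length $\zeta$ of gradient descent (GD) and gradient flow (GF), relative to the initial distance from the optimal set, depends jointly on the dimension $d$ and the condition number $\kappa$. Put $m=3+d/\log\log\kappa$. We show that: (a) for smooth convex functions with the Polyak–Kurdyka–Łojasiewicz (PKL) property, $\zeta=\mathcal O\big((\log\kappa)^{1/2-1/(Cm^2\log^{12}m)}\big)$; (b) some strongly convex functions have $\zeta=\Omega\big((\log\kappa)^{1/2-C/\sqrt m}\big)$; (c) consequently, the worst case is $(\log\kappa)^{1/2-o(1)}$ exactly when $d/\log\log\kappa\to\infty$, and it is $\Theta(\sqrt{\log\kappa})$ already in dimension $(\log\log\kappa)^3$; (d) without convexity, linear convergence with constants $(A,c)$ gives worst-case length $\Theta(\sqrt{(1+\log A)/c})$. For these classes, Gupta, Balakrishnan and Ramdas proved the upper bounds $\mathcal O(\sqrt\kappa)$ and $\mathcal O(A/c)$. Our main tool is a new length bound for finite self-contracted sequences.

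## 1 Introduction

A convergence rate says how soon an optimization method arrives, and a path length bound says how far it travels. Gupta, Balakrishnan and Ramdas (2021), henceforth GBR, proved two kinds of path length bounds for general objectives. One depends only on the conditioning and the other only on the dimension. For quadratics they also found the joint dependence, $\Theta(\min\{\sqrt d,\sqrt{\log\kappa}\})$. They left the strongly convex case open.

We show that the joint dependence for strongly convex functions is very different. The transition occurs at $d\approx\log\log\kappa$, exponentially earlier than for quadratics.

For $f:\mathbb R^d\to\mathbb R$, the two dynamics and their path lengths are
$$\text{GF:}\quad \dot x_t=-\nabla f(x_t),\qquad \zeta=\int_0^\infty\|\dot x_t\|\,dt,$$
$$\text{GD:}\quad x_{k+1}=x_k-\eta\nabla f(x_k),\qquad \zeta_\eta=\sum_{k\ge0}\|x_{k+1}-x_k\|.$$

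### 1.1 Notation and Assumptions

Norms are Euclidean, and $\Pi_E$ is the orthogonal projection onto a subspace $E$. The letter $C$ denotes a positive absolute constant that may change between occurrences.

Every objective has $L$-Lipschitz gradients and attains its minimum $f^*$ on a set $X^*$. We write $R=\operatorname{dist}(x_0,X^*)$ and omit this factor in asymptotic notation.

- The function $f$ is **$\mu$-PKL** if $\|\nabla f\|^2\ge2\mu(f-f^*)$ everywhere. This holds when $f$ is $\mu$-strongly convex. We set $\kappa=L/\mu$, without requiring $L$ and $\mu$ to be the best constants.
- A method has **$(A,c)$-linear convergence**, with $A\ge1$ and $0<c<1$, if $\operatorname{dist}(x_s,X^*)\le A(1-c)^sR$ for all $x_0$ and $s$. We write $\lambda=\log\frac1{1-c}$.
- A sequence is **self-contracted** if $\|x_k-x_j\|\le\|x_k-x_i\|$ whenever $i\le j\le k$.

For $\kappa\ge16$, the parameter governing our main results is
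$$m=3+\frac{d}{\log\log\kappa}.$$

| Assumption | Bound | GBR | This paper |
|---|---|---|---|
| Convex, PKL | upper | $\sqrt\kappa$ | $(\log\kappa)^{1/2-1/(Cm^2\log^{12}m)}$ (Theorem 3) |
| Strongly convex | lower | $\min\{\sqrt d,\sqrt{\log\kappa}\}$ | $(\log\kappa)^{1/2-C/\sqrt m}$ (Theorem 5) |
| Linear convergence | upper | $A/c$ | $\sqrt{(1+\log A)/c}$ (Theorem 1) |
| Linear convergence | lower | $c^{-1/2}\log^{-3/2}(1/c)$ | $\sqrt{(1+\log A)/c}$ (Theorem 7) |

*Table 1: Bounds up to constant factors. The last two rows take $\eta L$ to be of order one.*

### 1.2 Prior Work

The closest work is GBR. Their $\mathcal O(\sqrt\kappa)$ bound (Theorem 9) builds on Bolte et al. (2010) and Oymak and Soltanolkotabi (2019).

Bounds that do not involve $\kappa$ come from self-contractedness. Manselli and Pucci (1991) obtained $2^{\mathcal O(d\log d)}$ for GF, Daniilidis et al. (2015) treated nonsmooth curves, and GBR (Theorem 15) treated GD. Bubeck has informally reported unpublished work of Angel, Merchán and Nazarov giving $2^{\Theta(d)}$, which we do not use. An exponential bound in $d$ exceeds $\sqrt{\log\kappa}$ once $d$ is a large multiple of $\log\log\kappa$. Theorem 3 gives a power saving for every such multiple.

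We borrow several ideas:

- Our upper bound separates wide from narrow directions, as in convex body chasing (Argue et al., 2019). It also uses determinant doubling, as in linear bandits (Abbasi-Yadkori et al., 2011), and the Littlewood–Paley theorem.
- Our lower bound uses screw lines (von Neumann and Schoenberg, 1941) and samples frequencies in the manner of Bourgain's (1984) small sine sums.
- Realizing a curve as a gradient flow through convex extension is the approach of Durand-Cartagena and Lemenant (2019). Here we must also control the condition number and the GD iterates.

### 1.3 Organization

Section 2 gives the dimension independent bounds. Section 3 contains the main upper bound, and Section 4 contains the lower bounds. Complete proofs are in Appendices A–C.

## 2 Dimension Independent Path Length Bounds

### 2.1 Path Length Under Linear Convergence is $\mathcal O(\sqrt{(1+\log A)/c})$

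GBR (Theorem 6) prove $\zeta\le(AL/\lambda)R$ and $\zeta_\eta\le(\eta AL/c)R$. Charging squared step lengths to the decrease of $f$ improves the dependence on both constants.

**Theorem 1.** *Under $(A,c)$-linear convergence of GF, or of GD with $\eta<2/L$, respectively,*
$$\zeta\le\sqrt{\frac{L(1+\log A)}{\lambda}}\;R,\qquad \zeta_\eta\le\sqrt{\frac{2\eta L}{2-\eta L}\cdot\frac{1+\log A}{c}}\;R.$$

Convexity is not needed. The proof is in Appendix A.1.

### 2.2 Reduction to a Polygon with $\mathcal O(\log\kappa)$ Sides

**Lemma 2.** *Let $f$ be convex and $\mu$-PKL, and let $\eta\le1/L$. Put $N=\lceil\log_2\kappa\rceil$ and $k_i=2^i\lceil1/(\eta L)\rceil$. Then*
$$\zeta_\eta\le(6+\sqrt{8N})R\qquad\text{and}\qquad \zeta_\eta\le8R+8\sum_{i<N}\|x_{k_{i+1}}-x_{k_i}\|.$$

The first inequality is a short consequence of the classical energy estimate for GD, and serves as our baseline. The second turns the problem of beating that baseline into a geometric one. Both are proved in Appendix A.2.

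## 3 Dimension Dependent Path Length Bounds Under Convexity

**Theorem 3.** *Let $f:\mathbb R^d\to\mathbb R$ be convex and $\mu$-PKL, with $\kappa\ge16$. For GF, and for GD with any $\eta\le1/L$, the path length is at most*
$$C\,(\log\kappa)^{\frac12-\frac1{Cm^2\log^{12}m}}\;R.$$

This follows from Lemma 2 and the next theorem, which does not involve an objective function.

**Theorem 4.** *There is an absolute constant $D_0$ with the following property. Let $D\ge D_0$ be an integer and let $K=\lceil D^{2/3}\log^3D\rceil$. Every self-contracted sequence $P=(x_0,\dots,x_N)$ in $\mathbb R^d$ satisfies*
$$\sum_{i<N}\|x_{i+1}-x_i\|\le D^{7(1+d/D)}\,N^{1/2-1/K}\operatorname{diam}P.$$

**Proof sketch.** The past of a self-contracted sequence has small total variation along any direction in which its future is wide. We examine about $K$ dyadic scales at a time. If $D$ new wide directions appear, we set them aside at a cost polynomial in $D$. This can happen at most $d/D$ times. Otherwise, the motion at a typical scale is confined to few directions, which forces many pairs of increments to be correlated. The Littlewood–Paley theorem limits the sum of these correlations over scales, and this yields the saving. Appendix B has the details. ∎

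## 4 Lower Bounds

### 4.1 An $\Omega\big((\log\kappa)^{1/2-C/\sqrt m}\big)$ Lower Bound for Strongly Convex Functions

Separable convex functions have path length at most $\sqrt d\,R$ (GBR, Theorem 16), so a long path in low dimension must couple the coordinates.

**Theorem 5.** *For all $d\ge1$ and $\kappa\ge16$, there are a strongly convex $f:\mathbb R^d\to\mathbb R$ with condition number at most $\kappa$ and a point $x_0\notin X^*$ with the following property. For GF, and for GD with every $\eta\le1/L$, the path length is at least*
$$C^{-1}(\log\kappa)^{\frac12-\frac C{\sqrt m}}\;R.$$

**Proof sketch.** We build a helix of length $T\asymp\log\kappa$ whose future always lies strictly ahead of its normal hyperplane. This amounts to positivity of a sine sum, and each frequency costs two dimensions. We sample one block of frequencies and reuse it at geometrically spaced scales. Exponentially decaying values along the helix then extend to a strongly convex function. See Appendices C.1 and C.2. ∎

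Let $Z(d,\kappa)$ be the supremum of path length divided by $R$. The supremum may be taken over strongly convex or over convex PKL functions, and for GF or for GD with any prescribed $\eta L\in(0,1]$. Theorems 3 and 5 immediately give the following.

**Corollary 6.** *Let $\kappa\to\infty$, with $d$ depending on $\kappa$.*

1. *$Z=(\log\kappa)^{1/2-o(1)}$ if and only if $d/\log\log\kappa\to\infty$.*
2. *If $d\ge(\log\log\kappa)^3$, then $Z=\Theta(\sqrt{\log\kappa})$.*
3. *If $d\le(\log\log\kappa)^{3/2-\epsilon}$ for a fixed $\epsilon>0$, then $Z=o(\sqrt{\log\kappa})$.*

### 4.2 A Matching Lower Bound Under Linear Convergence

**Theorem 7.** *Let $A\ge1$, $\eta\le1/L$ and $c\le\eta L/4$. In a suitable dimension, there are a function with $L$-Lipschitz gradients on which GD has $(A,c)$-linear convergence, and a point $x_0\notin X^*$, such that*
$$\zeta_\eta\ge\tfrac1{30}\sqrt{\eta L(1+\log A)/c}\;R.$$
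*The same holds for GF, with $c/\eta$ replaced by $\lambda\le L/4$.*

The construction refines the staggered coordinates of GBR (Theorem 17). It is given in Appendix C.3.

## 5 Discussion

Corollary 6 identifies exactly which dimensions allow the exponent $1/2$. We have not determined how quickly the exponent approaches $1/2$: up to constants, the deficit lies between $m^{-2}\log^{-12}m$ and $m^{-1/2}$. Accordingly, the least dimension allowing length of order $\sqrt{\log\kappa}$ lies between $(\log\log\kappa)^{3/2-o(1)}$ and $(\log\log\kappa)^3$. Theorem 3 uses convexity and makes no claim about nonconvex PKL functions.

## References

- Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.
- C. J. Argue, S. Bubeck, M. B. Cohen, A. Gupta, Y. T. Lee. A nearly-linear bound for chasing nested convex bodies. *SODA*, 2019.
- D. Azagra, E. Le Gruyer, C. Mudarra. Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces. *J. Funct. Anal.* 274, 2018.
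- J. Bolte, A. Daniilidis, O. Ley, L. Mazet. Characterizations of Łojasiewicz inequalities: subgradient flows, talweg, convexity. *Trans. AMS* 362, 2010.
- J. Bourgain. Sur les sommes de sinus. *Publ. Math. Orsay*, 1984.
- A. Daniilidis, G. David, E. Durand-Cartagena, A. Lemenant. Rectifiability of self-contracted curves in the Euclidean space and applications. *J. Geom. Anal.* 25, 2015.
- E. Durand-Cartagena, A. Lemenant. Self-contracted curves are gradient flows of convex functions. *Proc. AMS* 147, 2019.
- L. Grafakos. *Classical Fourier Analysis*, 3rd ed. Springer, 2014.
- C. Gupta, S. Balakrishnan, A. Ramdas. Path length bounds for gradient descent and flow. *JMLR* 22(68), 2021. arXiv:1908.01089.
- P. Manselli, C. Pucci. Maximum length of steepest descent curves for quasi-convex functions. *Geom. Dedicata* 38, 1991.
- J. von Neumann, I. J. Schoenberg. Fourier integrals and metric geometry. *Trans. AMS* 50, 1941.
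- S. Oymak, M. Soltanolkotabi. Overparameterized nonlinear learning: gradient descent takes the shortest path? *ICML*, 2019.

## Appendix A. Proofs of Results in Section 2

Write $\varepsilon_s=f(x_s)-f^*$.

### A.1 Proof of Theorem 1

Put $w_s=\max\{1,e^{\lambda s}/A\}$. The gap $\varepsilon_s$ is nonincreasing and is at most $\frac L2\operatorname{dist}(x_s,X^*)^2$. Hence $\varepsilon_s\le LR^2/(2w_s^2)$.

For GF, integration by parts gives
$$\int_0^\infty w_t\|\dot x_t\|^2dt\le\varepsilon_0+\int_0^\infty\dot w_t\,\varepsilon_t\,dt\le LR^2.$$
Since $\int_0^\infty dt/w_t=(1+\log A)/\lambda$, Cauchy–Schwarz proves the first bound.

For GD, smoothness gives $\|x_{k+1}-x_k\|^2\le\frac{2\eta}{2-\eta L}(\varepsilon_k-\varepsilon_{k+1})$. Summation by parts gives
$$\sum_kw_k(\varepsilon_k-\varepsilon_{k+1})\le\varepsilon_0+\sum_{k\ge1}(w_k-w_{k-1})\varepsilon_k\le LR^2.$$
The sum $\sum_k1/w_k$ equals $1/c$ at $A=1$. Its right derivative in $\log A$ is the sum of its terms smaller than $1$, which is at most $1/c$. So $\sum_k1/w_k\le(1+\log A)/c$, and Cauchy–Schwarz applies again. ∎

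### A.2 Proof of Lemma 2

Rescale so that $L=1$. Let $x^*$ be the minimizer nearest to $x_0$, and let $g_k=\nabla f(x_k)$. We use three standard facts: $\|g_k\|$ is nonincreasing, $\varepsilon_k-\varepsilon_{k+1}\ge\frac\eta2\|g_k\|^2$, and
$$\|x_{k+1}-x^*\|^2\le\|x_k-x^*\|^2-2\eta\varepsilon_{k+1}.\tag{1}$$
In particular, $2\eta\sum_{k\ge1}\varepsilon_k\le R^2$, and so $\varepsilon_{k_N}\le R^2/(2\kappa)$.

Under PKL, the path length after step $k$ is at most $\sqrt{8\varepsilon_k/\mu}$ (GBR, proof of Theorem 9). The length after $k_N$ is therefore at most $2R$. The length before $k_0$ is at most $\eta k_0\|g_0\|\le2R$. With $a_i=\eta k_i\|g_{k_i}\|$, we get
$$\zeta_\eta\le4R+\sum_{i<N}a_i,\qquad a_0\le2R,\qquad a_{i+1}^2\le8\eta k_i(\varepsilon_{k_i}-\varepsilon_{k_{i+1}}).\tag{2}$$
Set $k_{-1}=0$. Then $k_i\varepsilon_{k_i}\le2\sum_{k_{i-1}<k\le k_i}\varepsilon_k$, so $\sum_{i\ge1}a_i^2\le8R^2$. The first claim follows from Cauchy–Schwarz.

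Let $b_i=\|x_{k_{i+1}}-x_{k_i}\|$. Convexity gives $\varepsilon_{k_i}-\varepsilon_{k_{i+1}}\le\|g_{k_i}\|b_i$. By (2), $a_{i+1}\le\sqrt{8a_ib_i}\le a_i/2+4b_i$. Summing gives $\sum_{i\le N}a_i\le2a_0+8\sum_{i<N}b_i$, which proves the second claim. ∎

## Appendix B. Proofs of Results in Section 3

Let $D$ and $K$ be as in Theorem 4, and put $B=\lceil20\log_2D\rceil$. We take $D_0$ large enough for all comparisons between these parameters below. In particular, $K\le D/4$.

For a finite self-contracted sequence $P$ with steps $\Delta_i=x_{i+1}-x_i$, and a subspace $E$, define
$$\operatorname{len}P=\sum_i\|\Delta_i\|,\qquad\operatorname{len}_EP=\sum_i\|\Pi_E\Delta_i\|,\qquad\operatorname{size}_EP=\operatorname{diam}P+\operatorname{len}_EP.$$
A subsequence is self-contracted and has no larger size. The diameter of a self-contracted sequence is at most twice the distance between its endpoints.

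### B.1 Elementary Estimates

For indices $a,b\ge j$,
$$\sum_{i<j}|\langle\Delta_i,x_a-x_b\rangle|\le(\operatorname{diam}P)^2.\tag{3}$$
Indeed, $2\langle x_i,x_a-x_b\rangle$ equals $\|x_i-x_b\|^2-\|x_i-x_a\|^2$ plus a constant, and both squares are nonincreasing for $i\le j$.

Next, let $w,w'$ be independent copies of a bounded random vector, and let $F$ be a subspace. With the convention $0/0=0$,
$$\Big(\mathbb E\frac{\|\Pi_Fw\|^2}{\|w\|}\Big)^2\le\dim F\cdot\mathbb E|\langle w,w'\rangle|.\tag{4}$$
To see this, put $\Sigma=\mathbb E[ww^\top/\|w\|]$. Then $(\operatorname{tr}\Pi_F\Sigma)^2\le\dim F\cdot\operatorname{tr}\Sigma^2$ and $\operatorname{tr}\Sigma^2\le\mathbb E|\langle w,w'\rangle|$.

**Lemma 8.** *Suppose $P$ has $N$ steps and $\operatorname{size}_EP\le1$. If $P$ lies within distance $\rho$ of a translate of $E\oplus F$, where $F\perp E$, then*
$$\operatorname{len}P\le1+\sqrt{3N\dim F}+2\rho N.$$

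*Proof.* By (3), $\sum_{i,j}|\langle\Delta_i,\Delta_j\rangle|\le3N$. Sum the inequalities
$$\|\Delta_i\|\le\|\Pi_E\Delta_i\|+\frac{\|\Pi_F\Delta_i\|^2}{\|\Delta_i\|}+2\rho,$$
and apply (4) to a uniformly random step. ∎

### B.2 Splitting the Sequence

Say that a subspace $G$ *fits* a sequence $P'$ *at scale* $\rho$ if $P'$ lies within $2\rho$ of a translate of $G$ and $\operatorname{len}_GP'\le3D^3/\rho$.

**Lemma 9.** *Suppose $\operatorname{size}_EP\le1$. The points of $P$ can be partitioned into at most $D^3$ consecutive runs, each of one of the following types.*

- *Type I: some $G\supseteq E$ with $\dim G=\dim E+D$ fits the run at some scale $\rho\in[2^{-K},1]$.*
- *Type II: there are subspaces $E\subseteq H_0\subseteq\dots\subseteq H_{2K-2}$, of dimension at most $\dim E+D$, such that $H_k$ fits the run at scale $2^{-k/2}$.*

*Proof.* We maintain an operator $Q$ on $E^\perp\oplus\mathbb R^D$, initially $4^{-K}I$. The extra summand only ensures that there are at least $D$ eigenvalues. Let $q_1\ge q_2\ge\cdots$ be the eigenvalues. Fix a corresponding orthonormal eigenbasis, and let $U_j$ be the span of its first $j$ vectors.

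Scan $t=N,N-1,\dots,0$. For $v=\Pi_{E^\perp}(x_t-x_N)$, test whether
$$\operatorname{dist}(v,U_j)^2\le2q_{j+1}\quad\text{for all }0\le j<D.\tag{5}$$
If the test fails, replace $Q$ by $Q+vv^\top$ and open a new run whose last point is $x_t$. After the update $vv^\top\preceq Q$, so $v$ passes the test. Thus every point satisfies (5) for the operator of its own run.

*The number of runs.* Suppose (5) fails at $j$, and let $v_\perp$ be the component of $v$ orthogonal to $U_j$. By the matrix determinant lemma, the compression of $Q+vv^\top$ to $U_j\oplus\mathbb Rv_\perp$ has determinant at least
$$q_1\cdots q_j\|v_\perp\|^2>2q_1\cdots q_{j+1}.$$
By interlacing, the product of the top $j+1$ eigenvalues at least doubles. No eigenvalue decreases, so $\prod_{j=1}^D(q_1\cdots q_j)$ at least doubles too. Since $\|v\|\le1$, after $n$ updates we have
$$2^n\le\big((1+n)4^K\big)^{D(D+1)/2}.$$
This fails at $n=D^3$, so there are fewer than $D^3$ updates.

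*The subspaces.* Fix a run $P'$ and its operator $Q$. Each vector $v$ added to $Q$ comes from an index at or after the end of the run. By (3),
$$\sum_{\Delta\text{ in }P'}|\langle\Delta,v\rangle|\le(\operatorname{diam}P)^2+\operatorname{diam}P\cdot\operatorname{len}_EP\le1.$$
Suppose $q_j>4^{1-K}$. Then $U_j$ lies in the span of these vectors, hence in $E^\perp$. Also $\frac34q_j\|\Pi_{U_j}\Delta\|^2\le\sum_v\langle\Delta,v\rangle^2$. Therefore
$$\operatorname{len}_{E\oplus U_j}P'\le1+2D^3/\sqrt{q_j}.\tag{6}$$
If $q_D>4^{1-K}$, take $G=E\oplus U_D$ and $\rho=\min\{1,\sqrt{q_D}\}$. Otherwise take $H_k=E\oplus U_j$, where $j<D$ is the number of eigenvalues exceeding $2^{-k}$. In each case, (5) and (6) give the required fit. ∎

### B.3 A Saving for Runs of Type II

We use the weak-type Littlewood–Paley inequality (Grafakos, 2014, Theorem 6.1.2). Let $\Psi\in C_c^\infty(\mathbb R^2)$ have integral zero, and put $\Psi_k=4^k\Psi(2^k\cdot)$. For $\nu\in L^1(\mathbb R^2)$ and $\tau>0$,
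$$\Big|\Big\{\Big(\sum_k|\nu*\Psi_k|^2\Big)^{1/2}>\tau\Big\}\Big|\le\frac{C_\Psi\|\nu\|_1}{\tau}.\tag{7}$$
By mollification and Fatou's lemma, this also holds for finite signed measures, with the total variation norm.

**Lemma 10.** *Let $X:\mathbb R\to\mathbb R^d$ be a right-continuous step function that traverses a type II run, with all jumps in $(0,1]$. Put $h_k=2^{-k}$ and*
$$\ell_k=h_k^{-1/2}\int\|X(s+h_k)-X(s)\|\,ds.$$
*Then $\ell_k\le D^{-4}$ for some $k\in[B,K]$.*

*Proof.* Write $\|\cdot\|_1$ for the $L^1$ norm in time. The sampled sequence $(X(s+ih_k))_{i\in\mathbb Z}$ has at most $2^k+1$ nonzero steps. Its length, averaged over $s\in[0,h_k)$, is $h_k^{-1/2}\ell_k$. Lemma 8 with $E\oplus F=H_k$ therefore gives
$$\ell_k\le C\sqrt D\qquad(0\le k\le K).\tag{8}$$

Fix an even probability density $\phi\in C_c^\infty(-1,1)$, and define
$$\phi_k=2^k\phi(2^k\cdot),\qquad X_k=X*\phi_k,\qquad w_k=h_k^{3/2}X_k'',\qquad\omega_k=\|w_k\|_1.$$
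For $k\ge0$, the function $w_k$ is supported in $[-1,2]$.

*Step 1: second derivatives control increments.* We have the identity
$$X_{l+1}-X_l=(X_{l+1}-X_{l+1}*\phi_l)-(X_l-X_l*\phi_{l+1}).$$
Taylor's formula and the evenness of $\phi$ give
$$\|X_{l+1}-X_l\|_1+h_l\|X_{l+1}'-X_l'\|_1\le Ch_l^{1/2}(\omega_l+\omega_{l+1}).$$
By self-contractedness, $\|X(\cdot+y)-X\|_1$ is nondecreasing in $|y|$. Since $\int\phi_l'=0$, it follows that
$$\|X-X_l\|_1+h_l\|X_l'\|_1\le Ch_l^{1/2}\ell_l.$$
Now decompose
$$X=X_{k-B}+\sum_{l=k-B}^{k+B-1}(X_{l+1}-X_l)+(X-X_{k+B}).$$
Bound the increment of each term $Y$ at lag $h_k$ by $h_k\|Y'\|_1$ at the coarse scales, and by $2\|Y\|_1$ at the fine scales. Together with (8), this gives, for $B\le k\le K-B$,
$$\ell_k\le C\sum_{|l-k|\le B}2^{-|l-k|/2}\omega_l+D^{-9}.\tag{9}$$

*Step 2: each scale uses few directions.* For $B\le k\le K$, put $F_k=H_{k+B}\cap H_{k-B}^\perp$. Telescoping gives $\sum_k\dim F_k\le2BD$. The two properties of a fit give
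$$\|\Pi_{H_l}w_k\|_1\le CD^32^{(l-k)/2},\qquad\sup_s\|\Pi_{H_l^\perp}w_k(s)\|\le C2^{(k-l)/2}.$$
Taking $l=k\pm B$, we find $\|w_k-\Pi_{F_k}w_k\|_1\le CD^{-7}$ and $\|\Pi_{F_k}w_k(s)\|\le C2^{B/2}$.

Let $\tilde w_k$ equal $w_k$ where $\|\Pi_{F_k}w_k\|\ge\|w_k\|/2$, and zero elsewhere. Then
$$\|w_k-\tilde w_k\|_1\le CD^{-7},\qquad\|\tilde w_k(s)\|^2\le C2^B.\tag{10}$$

*Step 3: correlations are small in total.* Put $J=\lceil D^{2/3}\log^{3/2}D\rceil$. Fix $j\ge0$ with $j+2B+J\le K$, and let
$$\mathcal K=\{j+2B+1,\dots,j+2B+J\}.$$
Let $I$ be an interval of length $h=h_j$. Let $[a,b]$ be the concentric interval of length $3h$, and let $r_I=\operatorname{diam}X([a,b])$. Define a signed measure on $\mathbb R^2$ by
$$d\nu(s,t)=\mathbf 1_{\{a<s<t\le b\}}\,\langle dX(s),X(t)-X(b)\rangle\,dt.$$
Applying (3) for each $t$ shows that its total variation is at most $3hr_I^2$.

Take $\Psi=\phi'\otimes\phi''$, so that $\Psi_k=h_k^3\,\phi_k'\otimes\phi_k''$. If $k\in\mathcal K$ and $s,t\in I$ satisfy $t-s>2^{1-2B}h$, the indicator does not affect the convolution at $(s,t)$. Hence
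$$(\nu*\Psi_k)(s,t)=\langle w_k(s),w_k(t)\rangle.$$

Let $s,t$ be independent and uniform on $I$, and put $\Xi=\sum_{k\in\mathcal K}|\langle\tilde w_k(s),\tilde w_k(t)\rangle|$. By symmetry, Cauchy–Schwarz and (7),
$$\mathbb P\big(\Xi>\tau,\ |s-t|>2^{1-2B}h\big)\le\frac{C\sqrt J\,r_I^2}{h\tau}.$$
By (10), $\Xi\le CJ2^B$. The event $|s-t|\le2^{1-2B}h$ has probability at most $2^{2-2B}$. Integrating the tail bound over $2^{-B}\le\tau\le CJ2^B$ therefore yields
$$\mathbb E\,\Xi\le CB\sqrt J\,r_I^2/h+CD^{-19}.$$

*Step 4: contraction.* Apply (4) to each $\tilde w_k(s)$ and $F_k$, and then use Cauchy–Schwarz over $k$:
$$\sum_{k\in\mathcal K}\frac1h\int_I\|\tilde w_k\|\le4\sqrt{2BD\,\mathbb E\,\Xi}\le CB\sqrt D\,J^{1/4}\frac{r_I}{\sqrt h}+CD^{-8}.$$
Multiply by $h$ and sum over intervals $I$ that tile $[-1,2]$. For $s\in[b,b+h]$ we have $r_I\le2\|X(s)-X(s-4h)\|$, and so $\sum_I\sqrt h\,r_I\le8\ell_j$. Using (10), we obtain
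$$\frac1J\sum_{k\in\mathcal K}\omega_k\le CB\sqrt D\,J^{-3/4}\ell_j+CD^{-7}\le\frac{C\ell_j}{\log^{1/8}D}+CD^{-7}.$$

Average (9) over those $k$ with $k\pm B\in\mathcal K$, of which there are at least $J/2$. For large $D$, some $k\in\mathcal K$ then satisfies
$$\ell_k\le\ell_j/2+D^{-6}.$$
Start from $j=0$ and apply this $B$ times. This is permitted because $B(2B+J)\le K$. By (8), the final index has $\ell_k\le C\sqrt D\,2^{-B}+2D^{-6}\le D^{-4}$. ∎

### B.4 Proof of Theorem 4

Put $\gamma=\frac12-\frac1K$ and $W(e)=D^{7(1+e/D)}$. We show that if $E$ has codimension $e$ and $P$ has $N$ steps, then
$$\operatorname{len}P\le W(e)\,N^\gamma\operatorname{size}_EP.\tag{11}$$
The theorem is the case $E=\{0\}$. We use induction on $e$ and, for fixed $e$, on $N$. Constant sequences are trivial, so normalize $\operatorname{size}_EP=1$.

If $N\le4^K$, Lemma 8 with $F=E^\perp$ gives
$$\operatorname{len}P\le1+\sqrt{3eN}\le4(1+\sqrt{3e})N^\gamma\le W(e)N^\gamma.$$
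Otherwise apply Lemma 9 and consider one run $P'$. Below, consecutive blocks share an endpoint.

*Type I.* Put $M=\lceil\rho^{-2}\rceil\le4^K$. Cut $P'$ into at most $M$ blocks, each with at most $2N/M$ steps. By Lemma 8, applied to the block endpoints, the block diameters sum to at most $C\sqrt{DM}$. Also $\operatorname{len}_GP'\le3D^3\sqrt M$. Apply the induction hypothesis to each block, with $G$ in place of $E$. Since $M^{1/K}\le4$,
$$\operatorname{len}P'\le W(e-D)(2N/M)^\gamma\cdot CD^3\sqrt M\le CD^{-4}W(e)N^\gamma.$$

*Type II.* Let $X$ make the $i$th step of $P'$ at time $i/N$, for $i=1,2,\dots$. Take $h=h_k$ from Lemma 10. Sampling at spacing $h$, with a suitable offset, cuts $P'$ into blocks whose diameters sum to at most $2h^{-1/2}D^{-4}$. Each block has at most $2Nh<N$ steps. Since $h^{-1/K}\le2$ and $\sqrt h\le D^{-10}$, the induction hypothesis gives
$$\operatorname{len}P'\le W(e)(2Nh)^\gamma\big(2h^{-1/2}D^{-4}+1\big)\le CD^{-4}W(e)N^\gamma.$$

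There are at most $D^3$ runs, and each step between two runs has length at most $1$. Thus
$$\operatorname{len}P\le D^3+CD^{-1}W(e)N^\gamma\le W(e)N^\gamma$$
for large $D_0$. This proves (11). ∎

### B.5 Proof of Theorem 3

For convex $f$ and $\eta\le1/L$, the GD iterates are self-contracted (GBR, Lemma 14). By (1), their diameter is at most $2R$. Apply Theorem 4 to $(x_{k_0},\dots,x_{k_N})$ from Lemma 2, with $D=\lceil C_1m^3\log^{12}m\rceil$.

For a large absolute constant $C_1$, we have $D\ge D_0$ and $14mK\log D\le D$. Since $d\le m\log N$, this gives $D^{7d/D}\le N^{1/(2K)}$. The two parts of Lemma 2 now yield
$$\frac{\zeta_\eta}R\le C\sqrt N\min\{1,D^7N^{-1/(2K)}\}\le C\sqrt N\big(D^7N^{-1/(2K)}\big)^{1/\log D}\le CN^{\frac12-\frac1{2K\log D}}.$$
Finally, $K\log D\le Cm^2\log^{12}m$, which proves the GD bound.

As $\eta\to0$, the Euler polygons converge to the GF curve uniformly on bounded time intervals. Length is lower semicontinuous, so the bound also holds for GF. ∎

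## Appendix C. Proofs of Results in Section 4

### C.1 Construction of the Helix

**Lemma 11.** *Let $b\ge4$, let $p\ge1$ be an integer, and put $T=b^p$. In dimension at most $Cp\log^3b$, there is a smooth unit-speed curve $Y$ with $\|Y''\|\le1$ such that*
$$S(h)=\langle Y'(u),Y(u+h)-Y(u)\rangle$$
*is odd, does not depend on $u$, and satisfies*
$$\tfrac1{24}\min\{1,h\}\le S(h)\le C2^p\qquad(0\le h\le T).$$

*Proof.* Put $\Lambda=\log b$, $\epsilon=1/40$ and $J=\lceil80\Lambda^3/\epsilon^2\rceil$. Sample $\theta_1,\dots,\theta_J$ independently with density $1/(\Lambda\theta)$ on $[1/b,1]$, and define
$$\sigma(h)=\frac\Lambda J\sum_{j=1}^J\sin(\theta_jh).$$
Its mean is $\operatorname{Si}(h)-\operatorname{Si}(h/b)$, where $\operatorname{Si}(x)=\int_0^x\frac{\sin y}y\,dy$. Let $\xi=\sigma-\mathbb E\sigma$. Both $\xi$ and $\xi'$ are $2\Lambda$-Lipschitz.

By Hoeffding's inequality, each of $|\xi(h)|$ and $|\xi'(h)|$ exceeds $\frac\epsilon2(1+\log_b^+h)$ with probability at most $2(b\max\{1,h\})^{-10}$. Summed over the nonnegative multiples of $\epsilon/(4\Lambda)$, these probabilities total at most $4b^{-10}(1+8\Lambda/\epsilon)<1$. Fix an outcome for which none of these events occurs. Round $h$ down to the grid, and integrate the bound on $\xi'$ when $h\le1$. This gives
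$$|\xi(h)|\le\epsilon\min\{1,h\}(1+\log_b^+h)\qquad(h\ge0).\tag{12}$$

Define
$$\tilde S(h)=\sum_{i=0}^{p-1}2^i\sigma(h/b^i)+2^{p-1}h/T,\qquad V(h)=\sum_{i=0}^{p-1}2^i\min\{1,h/b^i\}.$$
Replacing $\sigma$ by its mean turns $\tilde S(h)$ into
$$\operatorname{Si}(h)+\sum_{i=1}^{p-1}2^{i-1}\operatorname{Si}(h/b^i)+2^{p-1}\big(h/T-\operatorname{Si}(h/T)\big).$$
Since $\frac12\min\{1,x\}\le\operatorname{Si}(x)\le\min\{2,x\}$, this lies between $V(h)/4$ and $C2^p$ on $[0,T]$.

For $1\le h\le T$, choose $j\le p-1$ with $b^j\le h\le b^{j+1}$. Then
$$\sum_i2^i\log_b^+(h/b^i)\le\sum_{i\le j}2^i(j+1-i)\le4\cdot2^j\le4V(h).$$
For $h<1$ the left side vanishes. By (12), the replacement changes $\tilde S$ by at most $5\epsilon V=V/8$. Hence
$$\tfrac18\min\{1,h\}\le\tilde S(h)\le C2^p\qquad(0\le h\le T).$$
Also $\sigma'(0)\le1+\epsilon$ and $b\ge4$, so $\frac18\le\tilde S'(0)\le3$.

Realize each term $\alpha\sin(\theta h)$ of $\tilde S$ by the circle $\sqrt{\alpha/\theta}\,(\cos\theta u,\sin\theta u)$. Realize the linear term $\alpha h$ by the line $\sqrt\alpha\,u$. The orthogonal sum of these curves lies in dimension $2pJ+1$ and has squared speed $\tilde S'(0)$. Divide it by its speed to obtain $Y$, so that $S=\tilde S/\tilde S'(0)$. All frequencies are at most $1$, and so $\|Y''\|\le1$. ∎

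We record two consequences. Since $S'(h)=1-\frac12\|Y'(h)-Y'(0)\|^2$ and $\frac d{dh}\|Y(h)-Y(0)\|^2=2S(h)$,
$$h-h^3/6\le S(h)\le h\quad(h\ge0),\qquad\|Y(T)-Y(0)\|^2\le C2^pT.\tag{13}$$

### C.2 Proof of Theorem 5

The function $\|x\|^2/2$ has path length $R$. After enlarging $C$, this settles all cases in which $\kappa$ or $m$ is bounded by an absolute constant. So assume that both are large, and put
$$T=\frac{\log\kappa}{49},\qquad n=\log T,\qquad p=\big\lceil C_2\sqrt{n^3/d}\,\big\rceil,\qquad b=T^{1/p}.$$
For a large absolute constant $C_2$, the dimension in Lemma 11 is at most $Cn^3/p^2\le d$. Since $n/d\le2/m$, we have $p\le1+Cn/\sqrt m\le n/2$, so $b\ge4$. Thus the lemma gives a curve $Y$ in $\mathbb R^d$.

*The function.* We use the following extension theorem (Azagra, Le Gruyer and Mudarra, 2018). Suppose an arbitrary family of points $y_u$, vectors $g_u$ and numbers $\varphi_u$ satisfies
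$$\Gamma(v,u):=\varphi_v-\varphi_u-\langle g_u,y_v-y_u\rangle\ge\frac{\|g_v-g_u\|^2}{2L_0}\quad\text{for all }u,v.$$
Then some convex function on $\mathbb R^d$ with $L_0$-Lipschitz gradients has value $\varphi_u$ and gradient $g_u$ at every $y_u$.

For $u\in[0,T-1]\cup\{T\}$, set
$$y_u=Y(u),\qquad\varphi_u=\frac{e^{-48u}}{48},\qquad g_u=\begin{cases}-e^{-48u}Y'(u),&u\le T-1,\\0,&u=T.\end{cases}$$
Write $h=v-u$. We claim that
$$\Gamma(v,u)\ge C^{-1}e^{-48\min\{u,v\}}\min\{1,h^2\}.\tag{14}$$
If $u=T\ne v$, this follows from $v\le T-1$. If $u\le T-1$, then
$$\Gamma(v,u)=e^{-48u}\Big[S(h)-\frac{1-e^{-48h}}{48}\Big].$$
There are three cases.

- For $0\le h\le1$, use (13) and $\frac{1-e^{-48h}}{48}\le1-e^{-h}\le h-\frac{h^2}2+\frac{h^3}6$. The bracket is at least $h^2/6$.
- For $h\ge1$, the bracket is at least $\frac1{24}-\frac1{48}$.
- For $h<0$, the inequality $S(h)\ge h$ gives $\Gamma(v,u)\ge\frac{e^{-48v}}{48}\int_0^{48|h|}ye^{-y}\,dy$.

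This proves (14).

We also have $\|g_v-g_u\|\le Ce^{-48\min\{u,v\}}\min\{1,|h|\}$ and $\|y_v-y_u\|\le T\min\{1,|h|\}$. Take a large absolute constant $L_0\ge18$, and put $\mu=e^{-48T}/(L_0T^2)$. Then (14) implies
$$\Gamma(v,u)\ge\frac{\|g_v-g_u\|^2}{L_0}+\mu\|y_v-y_u\|^2.$$
Since $\mu\le L_0/2$, it follows that
$$\Gamma(v,u)-\frac\mu2\|y_v-y_u\|^2\ge\frac{\|(g_v-\mu y_v)-(g_u-\mu y_u)\|^2}{2L_0}.$$
Subtract the values and gradients of $\frac\mu2\|x\|^2$ from the data, apply the extension theorem, and add this quadratic back. The resulting $f$ is $\mu$-strongly convex, has $L$-Lipschitz gradients with $L=2L_0$, and is minimized at $Y(T)$. Its condition number is at most $CT^2e^{48T}\le\kappa$.

*GF analysis.* Start at $x_0=Y(0)$. While $u\le T-1$, the flow is $x(t)=Y(u(t))$ with $\dot u=e^{-48u}$. Hence $\zeta\ge T-1$.

*GD analysis.* On this part of the flow, the speed is at most $1$ and
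$$\int\|\ddot x\|\,dt\le\int_0^\infty49e^{-48u}\,du\le2.$$
An Euler step from $x(t)$ has error at most $\eta\int_t^{t+\eta}\|\ddot x\|$. The map $x\mapsto x-\eta\nabla f(x)$ is nonexpansive, so these errors add up to at most $2\eta$.

Thus each $Y(u)$ with $u\le T-1$ is within $3\eta\le1/6$ of an iterate, whose index is nondecreasing in $u$. By (13), $\|Y(u+1)-Y(u)\|\ge S(1)\ge5/6$. Summing over integer $u$ gives $\zeta_\eta\ge(T-2)/2$.

By (13), $R^2\le C2^pT$. In both cases, the path length divided by $R$ is therefore at least $C^{-1}\sqrt T\,2^{-p/2}$. The bound $p\le1+Cn/\sqrt m$ completes the proof. ∎

### C.3 Proof of Theorem 7

Rescale so that $L=1$. Put $a=\max\{1,\frac12\log A\}$ and $\beta=4c/(\eta a)\le1$. Let $g$ be the even function with $g(0)=0$ and
$$g'(x)=\min\big\{x,\ \max\{\beta,\operatorname{dist}(x,[2,3])\}\big\}\qquad(x\ge0).$$
Take $f(x)=\sum_{i=0}^{d-1}g(x_{(i)})$ with $d=\lceil1/(2\beta)\rceil$. Its gradient is $1$-Lipschitz, and its only minimizer is $0$.

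*Linear convergence.* It suffices to treat one nonnegative coordinate. We have $\beta x/4\le g'(x)\le x$, which gives $(1,c)$-linear convergence when $a=1$.

Now let $a>1$. Outside $[1,4]$ we have $g'(x)\ge x/4$, so each step there contracts by a factor of at most $1-c$. Inside $[1,4]$ we have $g'\ge\beta$, so at most $4/(\eta\beta)=a/c$ steps start there. Since $(1-c)^{-a/c}\le e^{2a}=A$, we obtain $(A,c)$-linear convergence.

*Path length.* Put $r=\lceil1/\eta\rceil$. For $i<d$ we have $ir\eta\beta\le1$, so a coordinate started at $3$ is still at least $2$ after $ir$ steps. By the intermediate value theorem, coordinate $i$ can be started in $[1,3]$ so that it equals $1$ at step $ir$. During the next $r$ steps it moves by at least $1-1/e>1/2$.

These time windows are disjoint, so $\zeta_\eta\ge d/2$, while $R\le3\sqrt d$. Since $a\ge(1+\log A)/3$,
$$\frac{\zeta_\eta}R\ge\frac16\sqrt{\frac{\eta a}{8c}}\ge\frac1{30}\sqrt{\frac{\eta(1+\log A)}c}.$$

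For GF, take $\beta=4\lambda/a$. A coordinate always decays at rate at least $\beta/4$, and at rate at least $\lambda$ outside $[1,4]$. It spends time at most $a/\lambda$ in $[1,4]$. This gives $(A,c)$-linear convergence as before. Start coordinate $i$ in $[1,3]$ so that it reaches $1$ at time $i$. Using unit time windows, we again get $\zeta\ge d/2$ and $R\le3\sqrt d$. ∎
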